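# DIFFUSION MODELS FOR CROSSING CLUSTERS: DELAYED COMMITMENT AND THE ROLE OF INTRINSIC DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model that samples from clustered data eventually commits to one cluster. Iguchi and Fearnhead (2026) proved that, for $K$ nearly low-rank Gaussian clusters in $\mathbb R^D$ with squared mean separation of order $D$, this happens by signal-to-noise ratio $\log(KD)/D$. They assume that cluster eigenvalues are $\mathcal O(D^\alpha)$ with $\alpha<1$, and that mean differences avoid the leading eigenvectors. Their image data satisfy neither condition. We study how far the result extends when we require instead that each mean is at distance $\Delta\asymp\sqrt D$ from the affine supports of the other clusters. First, we construct mixtures of rank $\mathcal O(\log K)$ in which every pair of clusters separates at signal-to-noise ratio of order $1/D$, but commitment is delayed until $K^2/D$. The worst-case threshold changes from logarithmic to polynomial in $K$ exactly when the largest eigenvalue crosses $\Delta^2/(2\log K)$, and we find the exponent beyond that point. Second, we show that low intrinsic dimension limits the delay. For clusters of rank $M$, with arbitrary eigenvalues and orientations, the worst-case threshold is $(2^{\min\{M,\log K\}}\log K)^{\Theta(1)}/D$. The upper bound comes from a dimension-free Kakeya-type argument.

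## 1. Introduction

Denoising diffusion models (Ho et al., 2020; Song et al., 2021) generate data by reversing a noising process. When the data form clusters, a reverse trajectory first moves among them and later settles on one. Biroli et al. (2024) described this transition by methods of statistical physics. Achilli et al. (2026) located it for general classes through a criterion that compares two classes at a time. Non-asymptotic bounds are known for strongly log-concave components (Li and Chen, 2024) and for components with disjoint compact supports (Bozorgnia, 2026).

Iguchi and Fearnhead (2026), henceforth [IF], treat many clusters, each with its own low-dimensional covariance. Their Theorem 1 shows that the posterior cluster weights concentrate once the signal-to-noise ratio (SNR) is of order $\log(KD)/D$. The argument is pairwise: the Kullback–Leibler (KL) divergence between two noised clusters grows like $\mathrm{SNR}\cdot D$, and a union bound costs $\log K$.

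Two of their hypotheses keep the clusters apart. The eigenvalues must be $\mathcal O(D^\alpha)$ with $\alpha<1$, which they regard as a technical condition. Mean differences must also have bounded projections on the eigenvectors. Both fail for the STL-10 images in their experiments. At every resolution in their tables, the largest eigenvalue lies between $0.04D$ and $0.07D$, and a single eigenvector carries between 47% and 71% of the squared mean difference.

In that regime, clusters with distant means can cross one another. A single crossing affects little mass. The question is whether many crossings can together cover the clusters and prevent commitment.

### 1.1. Our Contributions

We answer this question for Gaussian mixtures whose pairwise KL divergences still grow like $\mathrm{SNR}\cdot D$.

- **Commitment can be polynomially late.** We give an explicit mixture that does not commit before SNR of order $K^2/D$ (Theorem 1). For $K\gg\sqrt D$, its early-stopped reverse process can be indistinguishable from that of a single Gaussian.
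- **The eigenvalue condition has an exact limit.** The rate $\log K/D$ survives for eigenvalues up to $\rho\Delta^2/\log K$ if $\rho<1/2$. For $\rho\ge1/2$, the worst-case threshold is $K^{2-1/\rho+o(1)}/D$ (Theorem 2).
- **The worst delay is exponential in the intrinsic dimension, and otherwise polylogarithmic in $K$.** If at most $\kappa$ means lie near any translate of a cluster's support, then commitment occurs by SNR $\kappa^2\,\mathrm{poly}(M,\log K)/D$. The exponent of $\kappa$ is optimal, and $\kappa\le 2^{\mathcal O(M)}$ always (Theorem 3).

The closest earlier result on crossing classes is due to Nokleby et al. (2015). They show that about $\mathrm{SNR}^{c/2}$ *randomly drawn* affine subspaces of codimension $c$ can be told apart, so the scaling $K^2$ for random hyperplanes is theirs. Their ensembles impose no uniform separation, and their achievability results do not cover worst-case arrangements. Our example uses the hidden-direction form of Diakonikolas et al. (2017), and its short analysis is a change of measure familiar from channel coding (Polyanskiy et al., 2010).

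Our main technical contribution is Theorem 3. Its proof iterates Bourgain's (1991) bush argument across scales, with a dichotomy in the spirit of Wolff's (1995) two-ends reduction. Guth et al. (2019) prove incidence bounds for well-spaced tubes in dimensions two and three. Fixed-dimensional bounds do not apply here, because the dimension must grow with $K$.

Section 2 gives the setup and Section 3 states the results. Section 4 proves Theorem 3, and Section 5 discusses what remains open. The other proofs are in the Appendix.

*Notation.* We write $[K]=\{1,\dots,K\}$, with $K\ge2$, and $\|\cdot\|_2$ for the operator norm. For a finite measure $\nu$, we write $|\nu|$ for its mass, $F\nu$ for its image under a map $F$, and $\nu Q$ for its image under a kernel $Q$. The minimum and maximum of two measures are $\nu\wedge\nu'$ and $\nu\vee\nu'$.

## 2. Setup

### 2.1. Denoising and the Commitment SNR

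Let $J\in[K]$ have positive weights $\pi_k$, and let $X\sim\mathcal N(\mu_J,\Sigma_J)$ given $J$. The Ornstein–Uhlenbeck noising process started at $X$ has SNR $S=e^{-2t}/(1-e^{-2t})$ at time $t$. Its state, multiplied by $e^t$, is
$$Y_S=X+S^{-1/2}Z,\qquad Z\sim\mathcal N(0,I_D).$$
The exact reverse process is the time reversal of this process. Its state at SNR $S$ and its endpoint therefore have the same joint law as above. The posterior weights are $W^{[k]}=\mathbb P(J=k\mid Y_S)$.

We measure commitment by
$$\mathcal E(S)=\mathbb E\bigl[1-W^{[J]}\bigr]=1-\mathbb E\sum_k (W^{[k]})^2,\qquad S_\delta=\inf\{S:\mathcal E(S)\le\delta\}.$$
Thus $\mathcal E(S)$ is the probability that two independent continuations of one trajectory end in different clusters, as in the cloning experiment of Biroli et al. (2024). It is non-increasing by Jensen's inequality. Let $\mathrm{err}(S)=1-\mathbb E\max_kW^{[k]}$ be the Bayes error. Since $2\max_k W^{[k]}-1\le\sum_k(W^{[k]})^2\le\max_kW^{[k]}$,
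$$\mathrm{err}(S)\le\mathcal E(S)\le2\,\mathrm{err}(S).\tag{1}$$
Under the hypotheses of [IF], their Theorem 1 gives $S_\delta=\mathcal O(\log(KD)/D)$, even when $\delta$ is an inverse power of $D$.

### 2.2. Geometric Framework

Let $A_k=\mu_k+\mathrm{range}(\Sigma_k)$ be the affine support of cluster $k$. Fix an integer $M\ge1$ and numbers $\Delta>0$ and $B\ge1$.

**Assumption 1 (Intrinsic dimension).** $\dim A_k\le M$ for every $k$.

**Assumption 2 (Means).** $\Delta\le\|\mu_i-\mu_j\|\le B\Delta$ for $i\ne j$.

**Assumption 3 (Transversality).** $\mathrm{dist}(\mu_j,A_i)\ge\Delta$ for $i\ne j$.

We place no restriction on the weights. Assumption 1 is the exactly low-rank case of [IF], and Remark 2 restores their spectral tail. Assumption 2, with $\Delta^2\asymp D$ and $B$ fixed, is their mean separation.

Assumption 3 weakens their non-concentration condition. That condition allows only a fraction $\mathcal O(M/D)$ of a squared mean difference to lie along a cluster, whereas ours allows any fixed fraction below one. It still implies that the KL divergence between any two noised clusters is at least
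$$\tfrac12(\mu_j-\mu_i)^\top(\Sigma_i+S^{-1}I_D)^{-1}(\mu_j-\mu_i)\ge S\Delta^2/2.\tag{2}$$

Finally, define the *crowding number*
$$\kappa=\max_{i\in[K]}\ \max_{a\in\mathbb R^D}\ \#\bigl\{j:\mathrm{dist}(\mu_j,a+A_i)\le\Delta/4\bigr\}.$$
Under Assumptions 1 and 2, the projections onto $a+A_i$ of the means counted here have pairwise distances in $[\Delta/2,B\Delta]$. Comparing volumes gives
$$\kappa\le\min\{K,(1+4B)^M\}.\tag{3}$$
Under the non-concentration condition of [IF], every mean difference has a component of length $\mathcal O(\sqrt M)$ along $A_i$. In that case $\kappa=1$ for large $D$.

## 3. Delayed Commitment and Its Limits

### 3.1. Overview

Table 1 lists the worst-case thresholds. Either of the two hypotheses of [IF] discussed above prevents a polynomial delay: small eigenvalues do so by Theorem 2, and non-concentration does so by Theorem 3. When both fail, the intrinsic dimension decides.

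*Table 1. Worst-case value of $\Delta^2S_\delta$ under Assumptions 2 and 3, for fixed $B\ge4$ and fixed small $\delta$.*

| Largest eigenvalue | Rank | Worst case |
|---|---|---|
| at most $\rho\Delta^2/\log K$, $\rho<1/2$ | any | $\Theta(\log K)$ |
| at most $\rho\Delta^2/\log K$, $\rho\ge1/2$ | any | $K^{2-1/\rho+o(1)}$ |
| any | any | $K^{2+o(1)}$ |
| any | $M\le\log K$ | $(2^M\log K)^{\Theta(1)}$ |

### 3.2. A Mixture That Commits Late

We place the clusters on hyperplanes tangent to a sphere. Let $V\subseteq\mathbb R^D$ be a subspace of dimension $M+1$, with orthogonal projection $\Pi$. Let $n_1,\dots,n_K\in V$ be unit vectors with $|\langle n_i,n_j\rangle|\le\eta\le1/2$ for $i\neq j$. Such vectors exist whenever
$$K\le\exp\bigl(\eta^2(M+1)/4\bigr),\tag{4}$$
because two uniform random unit vectors violate the bound with probability at most $2e^{-\eta^2(M+1)/2}$. For $R,\lambda>0$, set
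$$\pi_k=1/K,\qquad\mu_k=Rn_k,\qquad\Sigma_k=\lambda(\Pi-n_kn_k^\top).\tag{5}$$
Here $\mathrm{dist}(\mu_j,A_i)=R(1-\langle n_i,n_j\rangle)$. So Assumptions 1–3 hold with $\Delta=(1-\eta)R$ and $B=4$.

**Theorem 1 (Delayed Commitment).** *Consider the mixture (5), and put $\Lambda=\sqrt{1+\lambda S}\,e^{R^2/(2\lambda)}$. For every $S>0$:*

1. *$\mathbb E\max_kW^{[k]}\le\Lambda/K$.*
2. *With $q=\mathcal N(0,\lambda\Pi+S^{-1}I_D)$,*
$$\chi^2\bigl(\mathrm{Law}(Y_S)\,\|\,q\bigr)\le\frac\Lambda K+\frac{e^{\eta R^2/\lambda}}{\sqrt{1-\eta^2}}-1.$$
3. *If $K=2$ and $\eta=0$, then $\mathcal E(S)\ge1/(2\Lambda)$.*

The proof is in Appendix A. By part 1 and (1),
$$1+\lambda S_\delta\ge(1-\delta)^2K^2e^{-R^2/\lambda}.\tag{6}$$
Taking $\lambda=R^2=D$, $\eta=1/2$ and $M=\lceil16\log K\rceil$ gives $S_\delta\gtrsim K^2/D$ for fixed $\delta$ and large $K$. Taking $\lambda=D/\log K$ instead gives $S_\delta\gtrsim K\log K/D$, with total variance $\mathrm{tr}\,\Sigma_k=\mathcal O(D)$ as for bounded pixels. Part 3 shows that two crossing lines already force a polynomial dependence on $1/\delta$.

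**Corollary 1.** *Fix $\gamma>1/2$ and an early-stopping time $\varepsilon>0$. Let $K=\lceil D^\gamma\rceil$. There are mixtures of rank $\lceil\log^2K\rceil$, with eigenvalues at most $D$, which satisfy Assumptions 2 and 3 with $\Delta^2\sim D$ and have the following properties as $D\to\infty$. At time $\varepsilon$, every pairwise KL divergence is at least of order $D$. Nevertheless, $\max_kW^{[k]}\to0$ in probability, and the whole early-stopped reverse trajectory is within $o(1)$ in total variation of that for a single Gaussian target.*

*Proof.* Take $\lambda=R^2=D$ and $\eta=2/\sqrt{\log K}$, so that (4) holds. At fixed $S$ we have $\Lambda/K\to0$. Apply (2) and parts 1 and 2 of Theorem 1. The two trajectory laws arise from their marginals at time $\varepsilon$ through the same forward kernel, so their total variation distance is at most that of the marginals. ∎

### 3.3. The Critical Eigenvalue

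Among all mixtures with a given eigenvalue bound, the example attains the worst exponent.

**Theorem 2 (Exact Eigenvalue Boundary).** *Fix $\delta\in(0,1)$ and $\rho>0$. Let $G(K,\rho)$ be the supremum of $\Delta^2S_\delta$ over all $K$-component Gaussian mixtures that satisfy Assumption 3 and $\max_k\|\Sigma_k\|_2\le\rho\Delta^2/\log K$. As $K\to\infty$,*
$$G(K,\rho)=\begin{cases}\Theta(\log K),&\rho<1/2,\\ K^{2-1/\rho+o(1)},&\rho\ge1/2.\end{cases}$$
*The lower bounds are attained with equal weights and $B=4$, in every dimension $D\ge\log^2K+2$. Without any eigenvalue bound, Assumption 3 implies, for all $K$ and $\delta$,*
$$\Delta^2S_\delta\le128\,(K/\delta)^2\log(8K/\delta).\tag{7}$$

The proof is in Appendix B. When $K$ is polynomial in $D$, the bound $D^\alpha$ of [IF] can therefore be raised to a constant multiple of $D/\log D$, and the constant matters.

### 3.4. Commitment at Low Intrinsic Dimension

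The example needs rank of order $\log K$, whereas [IF] keep the rank fixed. Their guarantee for *each* cluster fails even at rank one.

**Proposition 1.** *For every $K$ and $R>0$, there is an equally weighted mixture in dimension $\mathcal O(\log K)$ which satisfies Assumptions 1–3 with $M=1$, $\Delta=\sqrt3R/2$ and $B=4$, and has eigenvalues at most $R^2$, such that*
$$\mathbb P\Bigl(W^{[K]}\le\frac{6R\sqrt S}{K-1}\ \Big|\ J=K\Bigr)\ge\frac1{20}\qquad\text{whenever } 1\le R\sqrt S\le K-1.$$

The construction, given in Appendix C, is a comb: one line is crossed by all the others at evenly spaced points. One might hope to arrange the lines so that *every* line is crossed in this way. Our last theorem shows that this is impossible in any dimension.

**Theorem 3 (Commitment via the Crowding Number).** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1/2]$. There is a constant $C_B$, depending only on $B$, such that the following hold with*
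$$S_0=\frac{M^3}{\Delta^2}\Bigl(\frac{\log_2K}{\delta}\Bigr)^{C_B}.$$

1. *For every $S\ge S_0$, we have $\mathbb P\bigl(W^{[J]}\ge2^{-40}\delta^8/\kappa\bigr)\ge1-\delta$.*
2. *If Assumption 3 also holds, then $S_\delta\le\kappa^2S_0$.*

The proof is in Section 4. The theorem adds an intermediate phase to the two phases of [IF]. By SNR $S_0$, the posterior has narrowed to a shortlist of $\mathcal O_\delta(\kappa)$ clusters. Choosing within that list can take a further factor $\kappa^2$. The exponent 2 cannot be lowered, since the example after (6) has $\kappa\le K$, $M=\mathcal O(\log K)$ and $\Delta^2S_\delta\gtrsim K^2$.

For fixed $M$ and $\delta$, and $K$ polynomial in $D$, we obtain $S_\delta\le\mathrm{polylog}(D)/D$ with no condition on the eigenvalues. More generally, the examples and upper bounds combine into one law, proved in Appendix C.

**Corollary 2.** *Fix $B\ge4$. Let $G$ be the supremum of $\Delta^2S_\delta$ over mixtures with at most $K$ components that satisfy Assumptions 1–3. Uniformly in $K\ge2$, $M\ge1$ and $\delta\le1/20$,*
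$$\log G=\Theta\Bigl(\min\{M,\log K\}+\log\log_2K+\log\tfrac1\delta\Bigr).$$
*The lower bound uses only equal weights and eigenvalues at most $4\Delta^2$.*

*Remark 1.* The proof of Theorem 3 uses only that cluster $k$ has a density on $A_k$ which is non-increasing along rays from $\mu_k$. It therefore covers all log-concave clusters on these supports, with $\mu_k$ a mode.

*Remark 2.* Suppose that we add to each $\Sigma_k$ a positive semidefinite tail of trace at most $\nu$. By convexity of KL and Pinsker's inequality, the law of $(J,Y_S)$ changes by at most $\sqrt{\nu S}/2$ in total variation. By (1), the new commitment error is at most $2\mathcal E(S)+\sqrt{\nu S}$. The extra term vanishes when $\nu$ is bounded and $S=\mathrm{polylog}(D)/D$.

### 3.5. Overview of the Proof of Theorem 3

Suppose that a typical ball of radius $r$ meets $m$ clusters. Move a distance of order $r/\Delta$ of the way along each of them towards its mean. Since the means are separated, we reach $m$ different balls, all inside a ball of radius $\mathcal O(Br)$. Each of these meets $m$ clusters, and one cluster can meet at most $\kappa$ of them. The larger ball therefore meets about $m^2/\kappa$ clusters. Once $m\gg\kappa$, this squaring can happen only $\mathcal O(\log\log K)$ times, which forces $r\ge\Delta/\mathrm{polylog}(K)$.

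The difficulty is that only a small part of the mass may be covered in this way, so the new balls need not be typical. Step 1 sets up a notion of partial covering. Step 2 shows that either the squaring succeeds or the covered mass grows, and Step 3 iterates this dichotomy. Step 4 turns confusion between two clusters into the large initial multiplicity that the iteration needs. Step 5 returns to the posterior weights.

## 4. Proof of Theorem 3

Rescale so that $\Delta=1$. Let $\mathsf P$ be the law of $(J,X)$ on $\Omega=\{(j,x):x\in A_j\}$. We call $j$ the *label* of the point $(j,x)$, and $x$ its *position*.

### 4.1. Step 1: Contractions, Bushes and Thickets

For $s\in[0,1)$, define the bijection $F_s(j,x)=(j,(1-s)x+s\mu_j)$ of $\Omega$. Each cluster density is non-increasing along rays from its mean. A change of variables on $A_j$ therefore gives
$$(1-s)^M\,F_s\mathsf P\le\mathsf P.\tag{8}$$
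If $\|x-y\|\le r$, then by Assumption 2, for any $i$,
$$\text{the position of }F_s(j,x)\text{ is within }r+sB\text{ of }(1-s)y+s\mu_i.\tag{9}$$

For real $r,m>0$, an *$(r,m)$-bush* is a probability measure on $\Omega$ whose positions lie in a closed ball of radius $r$, and which gives each label mass at most $1/m$. This forces $m\le K$. An *$(r,m)$-thicket* is a measure
$$\nu=\int b_\omega\,\tau(d\omega)\quad\text{with}\quad\nu\le\mathsf P,$$
where $\tau$ is a finite measure and $(b_\omega)$ is a measurable family of $(r,m)$-bushes. Note that $|\nu|=|\tau|\le1$.

**Lemma 4.1.** *Let $(c_\omega)$ be a measurable family of sub-probability measures on $\Omega$. Suppose that each has positions in a ball of radius $r$ and gives every label mass at most $a$. If $\xi=\int c_\omega\,\tau(d\omega)$ satisfies $\xi\le\mathsf P$ and $|\xi|\ge p|\tau|$ with $p>0$, then there is an $(r,p/(2a))$-thicket $\nu\le\xi$ with $|\nu|\ge p|\tau|/2$.*

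*Proof.* Discard those $\omega$ with $|c_\omega|<p/2$. This removes mass at most $p|\tau|/2$. For the others, use the bushes $c_\omega/|c_\omega|$ and the mixing measure $|c_\omega|\,\tau(d\omega)$. ∎

### 4.2. Step 2: Either the Mass Grows or the Multiplicity Squares

Set $L=15B$.

**Lemma 4.2.** *Let $r\le1/(48M)$, and suppose that there is an $(r,m)$-thicket of mass $\beta>0$. Then there is either*

- *(a) an $(Lr,m/4)$-thicket of mass at least $5\beta/4$, or*
- *(b) an $(Lr,m^2/(8\kappa))$-thicket of mass at least $\beta/8$.*

*Proof.* Let $\nu=\int b_\omega\,\tau(d\omega)$ be the thicket. Put $s=12r$ and $F=F_s$. Since $(1-s)^M\ge3/4$, inequality (8) gives $\nu':=\frac34F\nu\le\mathsf P$. By (9), each $Fb_\omega$ has positions in a ball of radius $13Br$. Let $\xi=\nu\wedge\nu'$.

*Case $|\xi|\le\beta/4$.* Write $\nu'-\xi=g\cdot F\nu$ with a density $0\le g\le1$. This measure has mass at least $\beta/2$. Apply Lemma 4.1 to $c_\omega=g\cdot Fb_\omega$, with $a=1/m$ and $p=1/2$. We obtain an $(Lr,m/4)$-thicket $\nu''\le\nu'-\xi$ of mass at least $\beta/4$. Now
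$$\nu+\nu''\le\nu+\nu'-\xi=\nu\vee\nu'\le\mathsf P.$$
Hence $\nu+\nu''$ is a thicket as in (a).

*Case $|\xi|>\beta/4$.* Define a kernel $Q$, which resamples a point within its bush, by the disintegration
$$\int b_\omega(dz)\,b_\omega(dz')\,\tau(d\omega)=\nu(dz)\,Q(z,dz').$$
The left side is symmetric, so $\nu Q=\nu$. For $\nu$-almost every $z$, the measure $Q(z,\cdot)$ has positions within $2r$ of the position of $z$, and gives each label mass at most $1/m$. Set $Q(z,\cdot)=0$ for the remaining $z$.

Write $\xi=g\cdot F\nu$ with $0\le g\le1$, and put $c_\omega=(g\cdot Fb_\omega)Q$. Since $\xi\le\nu$,
$$\int c_\omega\,\tau(d\omega)=\xi Q\le\nu Q\le\mathsf P,\qquad|\xi Q|=|\xi|>\beta/4.$$
The positions of $c_\omega$ lie in a ball of radius $13Br+2r\le Lr$.

It remains to bound the mass that $c_\omega$ gives to a label $i$. Let $y$ be the centre of a ball of radius $r$ carrying $b_\omega$. Points of $Fb_\omega$ with label $j$ lie within $r$ of $y_j=(1-s)y+s\mu_j$. The kernel $Q$ can move such a point to label $i$ only if
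$$\mathrm{dist}(y_j,A_i)\le3r=s/4.$$
This says that $\mu_j$ is within $1/4$ of $s^{-1}\bigl(A_i-(1-s)y\bigr)$, which is a translate of $A_i$. At most $\kappa$ labels $j$ qualify. Each has mass at most $1/m$ under $Fb_\omega$, and $Q$ sends at most a fraction $1/m$ of that mass to label $i$. So $c_\omega$ gives label $i$ mass at most $\kappa/m^2$. Lemma 4.1, with $a=\kappa/m^2$ and $p=1/4$, yields (b). ∎

### 4.3. Step 3: Iterating across Scales

For $\beta\in(0,1]$, define
$$m_\beta=2^{24}\kappa\beta^{-7},\qquad r_\beta=\frac1{48M}\Bigl(\frac\beta{\log_2K}\Bigr)^{11\log_2L}.$$

**Lemma 4.3.** *There is no $(r_\beta,m_\beta)$-thicket of mass at least $\beta$.*

*Proof.* Suppose that there is one, and apply Lemma 4.2 repeatedly for as long as the radius is at most $1/(48M)$. We track $u=\log_2(m/(8\kappa))$ and a number $v$ such that the current mass is at least $(4/5)^v$. Initially,
$$u=21+7\log_2(1/\beta),\qquad v=v_0:=\log_{5/4}(1/\beta)\le3.5\log_2(1/\beta).$$
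Alternative (a) replaces $(u,v)$ by $(u-2,v-1)$. Alternative (b) replaces it by $(2u,v+10)$, because $(5/4)^{10}>8$. At every stage $v\ge0$, since the mass is at most one, and $u\le\log_2K$, since $m\le K$.

Consider $\Phi=u-2v-20$. Initially $\Phi\ge1$. Alternative (a) leaves $\Phi$ unchanged, and (b) replaces it by $2\Phi+2v\ge2\Phi$. After $n_a$ steps of type (a) and $n_b$ steps of type (b), we therefore have
$$2^{n_b}\le\Phi\le\log_2K,\qquad n_a\le v_0+10n_b.$$
It follows that $n_a+n_b\le\bar n:=11\log_2(\beta^{-1}\log_2K)$ at every stage. The current radius is then at most $L^{\bar n}r_\beta=1/(48M)$, so another step is always possible. This contradicts the bound on the number of steps. ∎

### 4.4. Step 4: From Confused Pairs to Thickets

This is the only step that uses Assumption 3.

**Lemma 4.4.** *Let $\Gamma$ be a measure on $\Omega\times\Omega$ of mass at least $4\beta$, with both marginals at most $\mathsf P$. Suppose that $\Gamma$ is carried by pairs with different labels and positions within $h>0$ of each other. For every positive integer $n$ with $4nMh\le1$, there is a $(3nBh,n\beta)$-thicket of mass at least $\beta$.*

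*Proof.* Put $s=2h$ and $F=F_s$. For $0\le\ell<n$, the iterate $F^\ell$ is the contraction with parameter $1-(1-s)^\ell\le ns$. Also, $(1-s)^{\ell M}\ge1/2$. By (8), both marginals of
$$\Gamma_\ell=\tfrac12(F^\ell\times F^\ell)\Gamma$$
are at most $\mathsf P$. Hence $\Gamma_\ell(d\omega,dz)=\mathsf P(d\omega)\,Q_\ell(\omega,dz)$ for a sub-Markov kernel $Q_\ell$. Define
$$c_\omega=\frac1n\sum_{\ell=0}^{n-1}Q_\ell(\omega,\cdot).$$
Then $\int c_\omega\,\mathsf P(d\omega)$ is at most $\mathsf P$ and has mass at least $2\beta$.

The following statements hold for $\mathsf P$-almost every $\omega=(j,w)$, and we set $c_\omega=0$ otherwise. By (9), the positions of $c_\omega$ are within $h+nsB\le3nBh$ of $w$. Write $F^{-\ell}\omega=(j,x_\ell)$. The measure $Q_\ell(\omega,\cdot)$ can charge a label $i$ only if $i\ne j$ and $\mathrm{dist}(x_\ell,A_i)\le h$.

For a given $i\ne j$, this happens for at most one $\ell$. Indeed, suppose that it happens for $\ell<\ell'$. Then $x_\ell=(1-s')x_{\ell'}+s'\mu_j$ for some $s'\in[s,1)$. Let $\psi(x)$ be $x$ minus its orthogonal projection onto $A_i$. The map $\psi$ is affine, and $\|\psi(\mu_j)\|\ge1$ by Assumption 3. Thus
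$$s'\le\|s'\psi(\mu_j)\|=\|\psi(x_\ell)-(1-s')\psi(x_{\ell'})\|<2h=s,$$
which is a contradiction.

So $c_\omega$ gives every label mass at most $1/n$. Apply Lemma 4.1 with $\tau=\mathsf P$, $a=1/n$ and $p=2\beta$. ∎

### 4.5. Step 5: Final Bounds

We first show that the noisy state locates $X$, even when it does not identify $J$. Let $\widehat X$ be a point of $\bigcup_iA_i$ nearest to $Y_S$, with ties broken by index.

**Lemma 4.5.** $\mathbb E\|X-\widehat X\|^2\le16(M+\log K)/S$.

*Proof.* From $\|Y_S-\widehat X\|\le\|Y_S-X\|$ we get $\|\widehat X-X\|^2\le2S^{-1/2}\langle Z,\widehat X-X\rangle$. Let $\Pi_i$ be the orthogonal projection onto the linear span of $A_i-X$. It has rank at most $M+1$ and is independent of $Z$. Then $\|\widehat X-X\|^2\le4S^{-1}\max_i\|\Pi_iZ\|^2$. By Jensen's inequality,
$$\mathbb E\max_i\|\Pi_iZ\|^2\le4\log\sum_i\mathbb E\,e^{\|\Pi_iZ\|^2/4}\le4\log\bigl(K2^{(M+1)/2}\bigr)\le4(M+\log K).\qquad∎$$

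*Proof of Theorem 3, part 1.* Take $\beta=\delta/4$ and $a=\beta/m_\beta=2^{-40}\delta^8/\kappa$. Let $c_y$ be the posterior law of $(J,X)$ given $Y_S=y$, restricted to the event
$$E=\{W^{[J]}\le a,\ \|X-\widehat X\|\le r_\beta\}.$$
If $\mathbb P(E)\ge2\beta$, then Lemma 4.1 with $\tau=\mathrm{Law}(Y_S)$ gives an $(r_\beta,m_\beta)$-thicket of mass at least $\beta$. This contradicts Lemma 4.3. So $\mathbb P(E)<\delta/2$, and Lemma 4.5 with Markov's inequality yields
$$\mathbb P(W^{[J]}\le a)\le\frac\delta2+\frac{16(M+\log K)}{Sr_\beta^2}.$$
We have $M+\log K\le2M\log_2K$. Since $\delta^{-1}\log_2K\ge2$, constants depending on $B$ can be absorbed into the exponent $C_B$. The last term is therefore at most $\delta/2$ for $S\ge S_0$.

*Proof of part 2.* Take
$$\beta=\delta/8,\qquad n=\lceil m_\beta/\beta\rceil,\qquad h=r_\beta/(3nB),$$
so that $4nMh\le1$. Let $(J',X')$ be a second draw from the posterior, conditionally independent of $(J,X)$ given $Y_S$. Both pairs have law $\mathsf P$, and $\mathcal E(S)=\mathbb P(J\ne J')$.

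Let $\Gamma$ be their joint law restricted to $\{J\ne J',\ \|X-X'\|\le h\}$. If $|\Gamma|\ge4\beta$, then Lemma 4.4 gives an $(r_\beta,m_\beta)$-thicket of mass at least $\beta$, again contradicting Lemma 4.3. So $|\Gamma|<\delta/2$. Since $\mathbb E\|X-X'\|^2\le4\,\mathbb E\|X-\widehat X\|^2$,
$$\mathcal E(S)\le\frac\delta2+\frac{64(M+\log K)}{Sh^2}.$$
Finally, $1/h\le\kappa M(\delta^{-1}\log_2K)^{C}$ for some $C$ depending only on $B$. After enlarging $C_B$, the last term is at most $\delta/2$ for $S\ge\kappa^2S_0$. ∎

## 5. Conclusion and Discussion

Once clusters can cross, pairwise KL divergences no longer determine when a diffusion model commits. The logarithmic law of [IF] extends to eigenvalues just below $\Delta^2/(2\log K)$ and fails polynomially above that level. For clusters of bounded rank, it survives at fixed confidence up to a power of $\log K$, whatever the eigenvalues. Two features of the original statement are necessarily lost. The guarantee holds on average over clusters, and the dependence on the failure probability becomes polynomial.

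These results concern the exact reverse process. They give no lower bound on discretisation error, which can be controlled by information-theoretic arguments that do not use commitment (Wainwright, 2026). We also do not claim that real images exhibit the worst-case delay.

We have not determined the exact power of $\log K$ at fixed rank. It lies between $1$ and $C_B$, even for lines. A power greater than one would require a well-separated family of lines that cross one another unusually densely, and we do not know whether such a family exists.

## Appendix

### A. Proof of Theorem 1

Let $p_k$ be the density of $Y_S$ given $J=k$, and put $v=\lambda+1/S$. The Gaussians $p_k$ and $q$ differ only in the independent coordinate $u=\langle y,n_k\rangle$. Hence
$$L_k(y):=\frac{p_k(y)}{q(y)}=\sqrt{1+\lambda S}\,\exp\Bigl(\frac{u^2}{2v}-\frac{S(u-R)^2}2\Bigr).$$
The Cauchy–Schwarz inequality gives $u^2/v\le S(u-R)^2+R^2/\lambda$. Therefore $L_k\le\Lambda$ everywhere.

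*Part 1.* We have $\mathbb E\max_kW^{[k]}=K^{-1}\int\max_kp_k\le\Lambda/K$.

*Part 2.* The divergence equals $K^{-2}\sum_{i,j}\mathbb E_q[L_iL_j]-1$. The diagonal terms satisfy $\mathbb E_q[L_i^2]\le\Lambda$.

For the other terms, put $\theta=\lambda/v$ and $a=R/\sqrt v$. Let $\ell_b$ be the density ratio of $\mathcal N(b,1-\theta)$ to $\mathcal N(0,1)$. Then $L_k=\ell_a(U_k)$, where $U_k=\langle y,n_k\rangle/\sqrt v$, and
$$L_iL_j=\ell_{\sqrt2a}\Bigl(\frac{U_i+U_j}{\sqrt2}\Bigr)\,\ell_0\Bigl(\frac{U_i-U_j}{\sqrt2}\Bigr).$$
Under $q$, the two arguments are independent centred Gaussians with variances $1+c$ and $1-c$, where $c=\langle n_i,n_j\rangle$. For $|c|<1$ and $U\sim\mathcal N(0,1+c)$, completing the square gives
$$\mathbb E\,\ell_b(U)=(1+\theta c)^{-1/2}\exp\Bigl(\frac{cb^2}{2(1+\theta c)}\Bigr).$$
Consequently,
$$\mathbb E_q[L_iL_j]=\frac1{\sqrt{1-\theta^2c^2}}\exp\Bigl(\frac{a^2c}{1+\theta c}\Bigr)\le\frac{e^{\eta R^2/\lambda}}{\sqrt{1-\eta^2}}.$$
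Summing proves the claim.

*Part 3.* Here $\mathbb E_q[L_1L_2]=1$, so
$$\mathcal E(S)=2\,\mathbb E\bigl[W^{[1]}W^{[2]}\bigr]=\mathbb E_q\Bigl[\frac{L_1L_2}{L_1+L_2}\Bigr]\ge\frac1{2\Lambda}.\qquad∎$$

### B. Proof of Theorem 2

Rescale so that $\Delta=1$, and write $\lambda=\max_k\|\Sigma_k\|_2$.

*A classifier.* Let $r\in(0,1/2]$ and $S=2r^{-2}\log(8K/\delta)$. For $i\ne j$, let $w_{ij}$ be the unit vector pointing to $\mu_j$ from its projection onto $A_i$. Then $w_{ij}\perp\mathrm{range}(\Sigma_i)$ and $\langle w_{ij},\mu_j-\mu_i\rangle\ge1$. Accept label $i$ if $|\langle w_{ij},Y_S-\mu_i\rangle|\le r$ for every $j\ne i$. Output the accepted label if it is unique, and an arbitrary label otherwise.

Condition on $J=j$. Label $j$ is rejected with probability at most $2Ke^{-Sr^2/2}=\delta/4$. For $i\ne j$, the variable $\langle w_{ij},Y_S-\mu_i\rangle$ is Gaussian with mean at least 1 and variance $\sigma^2\le\lambda+1/S$. Bounding its density on $[-r,r]$ shows that $i$ is accepted with probability at most $2rxe^{-x^2/2}$, where $x=(1-r)/\sigma$. By (1),
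$$\mathcal E(S)\le\frac\delta2+4Kr\sup\Bigl\{xe^{-x^2/2}:x\ge\frac{1-r}{\sqrt{\lambda+1/S}}\Bigr\}.\tag{10}$$
The supremum is at most one, so the choice $r=\delta/(8K)$ proves (7).

*Upper bounds on $G(K,\rho)$.* Fix $\zeta\in(0,1/2)$ and put $g=(1-\zeta)^2/(2\rho+2\zeta^2)$. If $r\le\zeta$, then $1/S\le\zeta^2/\log K$, so every $x$ in (10) is at least $\sqrt{2g\log K}$. The function $xe^{-x^2/2}$ decreases for $x\ge1$. For large $K$, therefore,
$$\mathcal E(S)\le\delta/2+4r\sqrt{2g\log K}\,K^{1-g}.$$
If $\rho<1/2$, choose $\zeta$ so that $g>1$, and take $r=\zeta$. This gives $S_\delta=\mathcal O(\log K)$. If $\rho\ge1/2$, then $g<1$, and we take $r=K^{g-1-\zeta}$. For large $K$ this gives $S_\delta\le2K^{2-2g+2\zeta}\log(8K/\delta)$. Letting $\zeta\downarrow0$ yields the exponent $2-1/\rho$.

*Lower bounds.* First take equally weighted point masses at unit vectors with pairwise inner products at most $1/2$ in absolute value. By (4), these exist in dimension $\mathcal O(\log K)$, and their distances lie in $[1,2]$. The mutual information between $J$ and $Y_S$ is at most $S/2$. Fano's inequality and (1) give
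$$S_\delta\ge2(1-\delta)\log K-2\log2.\tag{11}$$
This settles $\rho\le1/2$. For $\rho>1/2$, use (5) with $M=\lceil\log^2K\rceil$, $\eta=2/\sqrt{\log K}$, $R=1/(1-\eta)$ and $\lambda=\rho/\log K$. Then (6) gives $S_\delta\ge K^{2-1/\rho-o(1)}$. ∎

### C. Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* Rescale so that $R=1$, and put $n=K-1$. Take a unit vector $w_0$ and unit vectors $w_1,\dots,w_n\perp w_0$ with $|\langle w_i,w_k\rangle|\le1/2$ for $i\ne k$. Let $s_i=1+i/n$. Cluster $K$ is $\mathcal N(0,w_0w_0^\top)$, and cluster $i\le n$ is $\mathcal N(s_iw_0+w_i,\,w_iw_i^\top)$. Every mean is at distance at least $\sqrt3/2$ from the other lines, and any two means are within $\sqrt5$ of each other.

The noised densities have the form $p_k=C\,e^{-H_k/2}$ with a common constant $C$. For a cluster with mean $\mu$ and direction $w$, the exponent is
$$H(y)=\min_{t\in\mathbb R}\{t^2+S\|y-\mu-tw\|^2\}.$$
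Write $y=y_0w_0+y_\perp$ with $y_\perp\perp w_0$. Then $H_K(y)\ge S\|y_\perp\|^2$. Choosing $t=-1$ for cluster $i$ gives
$$H_i(y)\le1+S(y_0-s_i)^2+S\|y_\perp\|^2.$$
So $p_i(y)\ge p_K(y)/e$ whenever $|y_0-s_i|\le S^{-1/2}$.

If $y_0\in[1,2]$, at least $\lfloor n/\sqrt S\rfloor\ge n/(2\sqrt S)$ indices satisfy this condition. Then $W^{[K]}\le2e\sqrt S/n\le6\sqrt S/n$. Given $J=K$, the coordinate $y_0$ is a centred Gaussian with variance in $[1,2]$. Its density on $[1,2]$ is at least $e^{-2}/\sqrt{2\pi}>1/20$. ∎

*Proof of Corollary 2.* For the upper bound, use Theorem 3 with (3) when $M\le\log K$, and use (7) otherwise.

For the lower bound we use three examples.

- Part 3 of Theorem 1, with $M=1$ and $\lambda=R^2=\Delta^2$, gives $1+G\ge1/(4e\delta^2)$. As $\delta\le1/20$, it follows that $\log G\ge\log(1/\delta)>2$.
- Use (5) with $K'=\min\{K,\lfloor e^{(M+1)/16}\rfloor\}$ clusters, $\eta=1/2$ and $\lambda=R^2=4\Delta^2$. Then (6) gives $1+4G\ge(K')^2/4$, which also holds trivially if $K'=1$. Hence $\log G\ge c\min\{M,\log K\}-C$ for absolute constants $c,C>0$.
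- The point masses in (11) give $\log G\ge\log\log_2K-C$.

Since $\log G>2$, the additive constants can be absorbed. Averaging the three bounds completes the proof. ∎
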